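\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\astar}{\alpha_*}
\newcommand{\gstar}{g_*}
\newcommand{\mstar}{m_*}

\begin{document}

\begin{center}
{\bf\LARGE The FDR--FNR Tradeoff of Online Multiple Testing\\[4pt] in Worst-Case Order}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how many signals an online procedure must miss if it controls the false discovery rate (FDR) for every configuration of independent hypotheses, and the signals arrive in the worst possible order. For any pair of null and alternative distributions, with at most half of the hypotheses non-null and level at most $1/8$, we prove non-asymptotic lower and upper bounds on the false non-discovery rate (FNR). They agree up to universal constants in the FNR and in the level. We then consider $n^{1-\beta}$ signals of size $(\gamma r\log n)^{1/\gamma}$ in symmetric log-concave noise with generalized Gaussian tails of degree $\gamma>1$, at level $n^{-\kappa}$, where $\beta<1$ and $r>\beta+\kappa$. The offline FNR exponent of Rabinovich, Ramdas, Jordan and Wainwright is attainable online if and only if $r\le 2^\gamma(\beta+\kappa)$. Beyond this point every online procedure loses a polynomial factor, even if each decision may be delayed by $n/4$ steps. For Gaussian noise, a fixed level, a fixed fraction of signals and $r<4$, the exponent is halved. When $\beta+\kappa<1$, $r<2^\gamma$ and the level is below an explicit bound, we also find the exact constant, and attain it with a new procedure whose only input is the level.
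\end{abstract}

\section{Introduction}

A procedure that keeps its false discovery rate (FDR) below a prescribed level will overlook some signals. The expected fraction that it overlooks is its false non-discovery rate (FNR). Rabinovich, Ramdas, Jordan and Wainwright~\cite{RRJW} quantified this exchange for $n$ independent observations, of which $m=n^{1-\beta}$ are shifted by $\mu=(\gamma r\log n)^{1/\gamma}$, under noise with tails of order $\exp(-|x|^\gamma/\gamma)$. At level $q=n^{-\kappa}$, with $\beta+\kappa<r<1$, the best FNR of a threshold-based procedure decays as a power of $1/n$ with exponent
\begin{equation}\label{EqOffline}
D_\gamma(\beta+\kappa,r),\qquad\text{where}\quad D_\gamma(x,y):=\big|x^{1/\gamma}-y^{1/\gamma}\big|^\gamma ,
\end{equation}
and the Benjamini--Hochberg (BH) procedure~\cite{BH} attains this exponent. They left open the problem of finding matching bounds for \emph{online} procedures, which must decide on each hypothesis before seeing the next one.

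One might expect the answer to be the same, since Chen and Arias-Castro~\cite{CAC} showed that an online procedure reaches the offline consistency boundary $r=\beta$ when the signals are placed at random. However, the guarantee for BH holds for every placement of the signals. We show that, under the same demand, the exponent~\eqref{EqOffline} carries over to online testing only up to a critical signal strength. For symmetric log-concave noise with $\gamma>1$, and $\beta+\kappa<r<1$, the optimal online exponent is
\[
\begin{cases}
D_\gamma(\beta+\kappa,r)&\text{if } r\le 2^\gamma(\beta+\kappa),\\
2^{1-\gamma}r-\beta-\kappa&\text{if } r>2^\gamma(\beta+\kappa).
\end{cases}
\]
In the second regime it is strictly smaller than~\eqref{EqOffline}. There we prove that the minimax expected number of missed signals, for $m\le n/2$ and $q$ bounded away from one, is
\begin{equation}\label{EqIntroSharp}
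(1+o(1))\;\frac{1-q}{q}\;(n-m)\,\Psi(\mu/2)^2,
\end{equation}
where $\Psi$ is the survival function of the noise. In sparse problems this number does not depend on $m$ to first order.

The cause is not specific to these distributions. Let $g(\alpha)$ be the type II error of the best single test of size $\alpha$. Faced with $j$ signals, BH misses roughly $j\,g(qj/n)$ of them. This quantity need not increase with $j$, because additional signals raise the level at which all signals are tested. An online procedure that has seen $j$ signals cannot count on $m-j$ more to come, so it must pay for the worst $j\le m$. We prove that $\max_{j\le m}j\,g(qj/n)$ is the minimax number of misses in every model, up to universal constants in the number and in $q$, when $m\le n/2$ and $q\le1/8$.

For the upper bounds we introduce a procedure that sets its level from a moving average of the gaps between past discoveries. BH makes each of its $R$ discoveries at level $qR/n$. Our procedure comes close to this in \emph{harmonic mean}, whatever the order of arrival, and this property suffices for optimality. In the regime of~\eqref{EqIntroSharp}, the standard LOND and LORD++ rules with any fixed non-increasing spending sequence are worse by an unbounded factor.

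\subsection{Related work}

The offline theory begins with the consistency results of Arias-Castro and Chen~\cite{AC} and the rates of~\cite{RRJW}. Rabinovich, Jordan and Wainwright~\cite{RJW} extended the lower bounds to top-$K$ procedures in other models. Abraham, Castillo and Roquain~\cite{ACR} treated arbitrary procedures, and found the sharp boundary and the large-signal rate for $\FDR+\FNR$. Nie and Wu~\cite{NW} determined the limiting tradeoff in a fixed two-group model, and showed that randomization can help. None of these works restricts the order in which decisions are made.

Online testing was introduced by Foster and Stine~\cite{FS}. Javanmard and Montanari~\cite{JM15,JM18} proposed LOND and LORD, proved FDR control for monotone rules, and bounded the power of LORD in a mixture model. Later rules include LORD++~\cite{RYWJ}, SAFFRON~\cite{SAFFRON}, batched procedures~\cite{Batch}, and finite-horizon improvements of LOND~\cite{GGLS}. Our procedure is an alpha-investing rule in the sense of~\cite{FS}, and its FDR guarantee comes from a variant of the leave-one-out argument of~\cite{JM18}. Its update resembles the additive-increase, multiplicative-decrease rule used in congestion control~\cite{CJ}.

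The closest lower bound that we know is due to Hao, Zhou, Kong and Wei~\cite{Hao}. They use a stream of nulls followed by a stream of signals to force a linear number of misses. Their bound assumes a bounded alternative $p$-value density, and applies to deterministic rules whose levels are summable until the first discovery. Our hard instances also have two phases, but the misses occur in the first one, and the bound covers all procedures and all distributions.

Two analogies from other fields deserve mention. In online learning under constraints, Mannor, Tsitsiklis and Yu~\cite{MTY} showed that an envelope of the offline value can be guaranteed although the value itself cannot. In channel coding, the random coding exponent follows the sphere-packing exponent down to a critical rate and then continues as a line of slope $-1$~\cite{Gallager}. Our exponent is related to~\eqref{EqOffline} in the same way, with $\beta+\kappa$ in the role of the rate.

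Section~\ref{SecSetup} sets up the problem and defines the new procedure. Section~\ref{SecMain} states the results, Section~\ref{SecProofs} proves them, and Section~\ref{SecDisc} discusses what remains open. An analytic lemma and the analysis of LOND and LORD are deferred to the appendices.

\section{Problem formulation}\label{SecSetup}

We first describe a general testing problem, and then the location model to which we specialize it.

\subsection{Online procedures and their error rates}

Fix two distributions $P_0$ and $P_1$. For a set of signals $S\subseteq[n]$, let $\P_S$ be the law under which $X_1,\dots,X_n$ are independent, with $X_i\sim P_1$ for $i\in S$ and $X_i\sim P_0$ otherwise. A procedure maps the observations and an independent random seed to decisions $R_1,\dots,R_n\in\{0,1\}$, where $R_i=1$ denotes a discovery. Writing $R=\sum_{i\le n}R_i$, we set
\[
\FDR(S):=\E_S\Big[\frac{\sum_{i\notin S}R_i}{R\vee1}\Big],\qquad
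\FNR(S):=\frac1{|S|}\,\E_S\Big[\sum_{i\in S}(1-R_i)\Big].
\]
A procedure is \emph{valid at level $q\in(0,1)$} if $\FDR(S)\le q$ for every $S\subseteq[n]$. This is the guarantee that BH, LOND and LORD provide. A procedure has \emph{delay $d$} if each $R_i$ depends only on the seed and on $(X_l)_{l\le i+d}$, and it is \emph{online} if $d=0$. Our object of study is
\[
\FNR^*_d:=\inf\ \max_{|S|=m}\FNR(S),
\]
where the infimum is over all procedures with delay $d$ that are valid at level $q$. These procedures may depend on $n$, $m$, $P_0$ and $P_1$, and they need not be based on thresholds.

\subsection{The miss function and its envelope}

Let $g(\alpha)$ be the smallest type II error of a randomized test of $P_0$ against $P_1$ with size at most $\alpha$, so that $g(\alpha)=0$ for $\alpha\ge1$. Put $G:=1-g$. The function $g$ is convex and non-increasing, and therefore $G(\alpha)/\alpha$ is non-increasing. We write $\ell$ for the density, with respect to $P_0$, of the absolutely continuous part of $P_1$. We write $p_i$ for the $p$-value of $X_i$ under the randomized likelihood ratio test. It is uniform for a null and has distribution function $G$ for a signal.

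Our bounds are stated in terms of the envelope
\begin{equation}\label{EqEnvelope}
\Gamma_m(\eta):=\max_{1\le j\le m}\ \frac jm\,g(j\eta).
\end{equation}
Offline, only the term $j=m$ matters. Indeed, for every $S$ of size $m$, BH satisfies
\begin{equation}\label{EqBH}
\FNR(S)\le3\,g\Big(\frac{qm}{2n}\Big).
\end{equation}
To see this, note that BH rejects every $p_i\le qm/(2n)$ as soon as $m/2$ of the signals have such a $p$-value. By Markov's inequality, this fails with probability at most $2g(qm/(2n))$.

\subsection{Log-concave generalized Gaussian model}\label{SecModel}

In this model, $P_0$ has a symmetric log-concave density $f$ whose survival function $\Psi$ satisfies
\begin{equation}\label{EqTail}
-\log\Psi(t)\sim t^\gamma/\gamma\qquad\text{as }t\to\infty,
\end{equation}
for some $\gamma\ge1$, and $P_1$ is $P_0$ shifted by $\mu>0$. Examples are the densities proportional to $\exp(-|x|^\gamma/\gamma)$, including the Gaussian. The likelihood ratio $\ell(t)=f(t-\mu)/f(t)$ is non-decreasing, so
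\begin{equation}\label{EqROC}
g(\Psi(t))=\Psi(\mu-t)\qquad\text{for all }t\in\mathbb R .
\end{equation}
Condition~\eqref{EqTail} is weaker than the tail bounds assumed in~\cite{RRJW}. We add symmetry and log-concavity to obtain~\eqref{EqROC}, since our lower bounds cover all procedures. The parameters vary with $n$ according to
\begin{equation}\label{EqScaling}
m=n^{-\beta_n+1}\le n/2,\qquad \mu=(\gamma r_n\log n)^{1/\gamma},\qquad q=n^{-\kappa_n},
\end{equation}
where $(\beta_n,\kappa_n,r_n)$ converges to a finite limit $(\beta,\kappa,r)$ with $r>\beta+\kappa$. A fixed level corresponds to $\kappa=0$, and a fixed fraction of signals to $\beta=0$.

\subsection{The smoothed-gap (SG) procedure}

Divide time into consecutive blocks of lengths $n_1,n_2,\dots$. Give block $k$ a step size $\delta_k\in(0,1]$ and a starting value $\lambda_k>0$, subject to
\begin{equation}\label{EqBlocks}
\sum_k n_k/\lambda_k\le1 .
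\end{equation}
The procedure maintains one number $L_i$, which is reset to $\lambda_k$ at the first index of block $k$. At an index $i$ of that block, it sets
\begin{equation}\label{EqSG}
\alpha_i=\frac{q}{q+L_i+\delta_k},\qquad R_i=\one\{p_i\le\alpha_i\},\qquad
L_{i+1}=\begin{cases}L_i+\delta_k&\text{if }R_i=0,\\ L_i/(1+\delta_k)&\text{if }R_i=1.\end{cases}
\end{equation}
A run of $b$ acceptances followed by a discovery turns $L$ into $(L+\delta_kb)/(1+\delta_k)$. Thus $L$ is an exponentially weighted average of the gaps between discoveries. We use two versions, both of which satisfy~\eqref{EqBlocks}:
\begin{itemize}
\item the \emph{fixed-horizon} version has one block, with $n_1=\lambda_1=n$ and $\delta_1=1$;
\item the \emph{horizon-free} version has $n_k=2^{k-1}$, $\delta_k=1/k$ and $\lambda_k=k(k+1)n_k$.
\end{itemize}
The second version needs only $q$ and the $p$-values. In the model of Section~\ref{SecModel} we take $p_i=\Psi(X_i)$, which does not require knowing $\mu$.

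\section{Main results}\label{SecMain}

Theorems~\ref{ThmLower} and~\ref{ThmUpper} are non-asymptotic and hold for every pair $(P_0,P_1)$. Corollary~\ref{CorRates} evaluates them in the generalized Gaussian model, and Theorem~\ref{ThmSharp} gives the exact constant there.

\subsection{Lower bound on any online procedure}

\begin{thm}\label{ThmLower}
For any $P_0$ and $P_1$, any $1\le m\le n$, any delay $0\le d\le n-m$, and any level $q\le1/8$,
\[
\FNR^*_d\ \ge\ \frac14\,\Gamma_m\Big(\frac{8q}{n-m-d+1}\Big).
\]
\end{thm}

\noindent See Section~\ref{SecProofLower} for the proof. In the hard instances, $j$ signals are scattered at random over an initial stretch, and the other $m-j$ arrive after the decisions on that stretch are final. A procedure that works in batches of size $d+1$ has delay $d$, so the theorem also covers batched procedures.

\subsection{Upper bound for the SG procedure}

\begin{thm}\label{ThmUpper}
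Let $P_0$, $P_1$ and $q\in(0,1)$ be arbitrary.
\begin{enumerate}
\item[(a)] Every SG procedure satisfying~\eqref{EqBlocks} is valid at level $q$, for every $n$ covered by its blocks.
\item[(b)] For every $S\subseteq[n]$ of size $m\ge1$, the fixed-horizon SG procedure satisfies
\[
\FNR(S)\ \le\ 12\,\Gamma_m\Big(\frac q{3n}\Big).
\]
\end{enumerate}
\end{thm}

\noindent See Section~\ref{SecProofUpper} for the proof. For $m\le n/2$ and $q\le1/8$, the two theorems give
\[
\tfrac14\,\Gamma_m(16q/n)\ \le\ \FNR^*_0\ \le\ 12\,\Gamma_m\big(q/(3n)\big).
\]

\subsection{Rates in the generalized Gaussian model}

\begin{cor}\label{CorRates}
Consider the model of Section~\ref{SecModel} with $\gamma\ge1$, $q\le1/8$ and $d\le n/4$. Then $\FNR^*_d=n^{-\mathcal E+o(1)}$, where
\[
\mathcal E=\begin{cases}
D_\gamma(\beta+\kappa,r)&\text{if } r\le2^\gamma(\beta+\kappa),\\
2^{1-\gamma}r-\beta-\kappa&\text{if }2^\gamma(\beta+\kappa)\le r\le2^\gamma(1+\kappa),\\
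1-\beta+D_\gamma(1+\kappa,r)&\text{if } r\ge2^\gamma(1+\kappa).
\end{cases}
\]
The FNR of BH is at most $n^{-D_\gamma(\beta+\kappa,r)+o(1)}$. Moreover, $\mathcal E<D_\gamma(\beta+\kappa,r)$ if and only if $\gamma>1$, $\beta<1$ and $r>2^\gamma(\beta+\kappa)$.
\end{cor}

\noindent See Section~\ref{SecProofCor} for the proof. The loss cannot be seen in the combined risk $\FDR+\FNR$. The offline rate for that risk is $n^{-\kappa_*}$, where $\kappa_*\in(0,r-\beta)$ solves $\kappa=D_\gamma(\beta+\kappa,r)$~\cite{RRJW}. At this point,
\[
r^{1/\gamma}=(\beta+\kappa_*)^{1/\gamma}+\kappa_*^{1/\gamma}\le2(\beta+\kappa_*)^{1/\gamma},
\]
so the first case of the corollary applies, and the exponent $\kappa_*$ is attained online. The two problems separate only at more lenient levels, such as the fixed levels used in practice.

\subsection{Sharp constants}

Define
\begin{equation}\label{EqStar}
a:=\frac{qm}{(1-q)(n-m)},\qquad \astar:=\min\{a,\Psi(\mu/2)\}.
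\end{equation}
Here $a$ is the level at which $(n-m)a$ false discoveries and $m$ true ones give a false discovery proportion of exactly $q$. Define also
\[
\xi:=\max\Big\{\frac12,\Big(\frac{\beta+\kappa}r\Big)^{1/\gamma}\Big\}\in\big[\tfrac12,1\big),\qquad
s:=\Big(\frac{1-\xi}\xi\Big)^{\gamma-1}\in(0,1].
\]

\begin{thm}\label{ThmSharp}
Consider the model of Section~\ref{SecModel} with
\begin{equation}\label{EqSharpCond}
\gamma>1,\qquad\beta+\kappa<1,\qquad r<2^\gamma,\qquad\limsup_{n\to\infty}q<s.
\end{equation}
Then
\[
\FNR^*_0\ \sim\ \frac{\astar\,g(\astar)}a\ =\ \begin{cases}g(a)&\text{if }a\le\Psi(\mu/2),\\ \Psi(\mu/2)^2/a&\text{otherwise.}\end{cases}
\]
The horizon-free SG procedure satisfies $\max_{|S|=m}\FNR(S)\sim\FNR^*_0$. When $a\le\Psi(\mu/2)$, the lower bound $(1-o(1))g(a)$ holds for all valid procedures, online or not.
\end{thm}

\noindent See Section~\ref{SecProofSharp} for the proof. The last condition in~\eqref{EqSharpCond} holds whenever $q\to0$. If $r\ge2^\gamma(\beta+\kappa)$, then $s=1$, and it only asks that $q$ stay away from one.

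Under these conditions, the transition occurs when the offline threshold $\Psi^{-1}(a)$ crosses the midpoint $\mu/2$ of the two means. Above the midpoint, deciding online costs nothing, even in the constant. Below it, the minimax number of misses is~\eqref{EqIntroSharp}.

We next compare with standard rules. Let $w_1\ge w_2\ge\dots\ge0$ satisfy $\sum_iw_i\le1$, and consider rules that reject when $p_i\le\alpha_i$, where $\alpha_i$ depends on past decisions and
\begin{equation}\label{EqLinear}
\text{(i)}\ \ \alpha_i\le qw_i\Big(1+\sum_{l<i}R_l\Big)\ \text{ for all $i$},\qquad\text{or}\qquad
\text{(ii)}\ \ \alpha_i\le q\Big(w_i+\sum_{l<i}R_lw_{i-l}\Big)\ \text{ for all $i$}.
\end{equation}
LOND~\cite{JM15} satisfies (i). LORD~1, LORD~2~\cite{JM18} and LORD++~\cite{RYWJ} satisfy (ii).

\begin{prop}\label{PropLORD}
Assume the conditions of Theorem~\ref{ThmSharp} and $r>2^\gamma(\beta+\kappa)$. If the sequence $(w_i)$ does not depend on $n$, then every rule satisfying~\eqref{EqLinear} has $\max_{|S|=m}\FNR(S)/\FNR^*_0\to\infty$.
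\end{prop}

\noindent See Appendix~\ref{AppLORD} for the proof.

\paragraph{Regime of linear sparsity:}
Let $m\sim\pi_1n$, with $\pi_1\in(0,1/2)$ and $q\in(0,1)$ fixed. For $\gamma>1$ and every $r\in(0,2^\gamma)$, Theorem~\ref{ThmSharp} gives
\[
\FNR^*_0\sim\frac{(1-q)(1-\pi_1)}{q\,\pi_1}\,\Psi(\mu/2)^2 .
\]
For Gaussian noise this is $e^{-(1+o(1))\mu^2/4}$, whereas~\eqref{EqBH} shows that BH achieves $e^{-(1+o(1))\mu^2/2}$. If each $X_i$ is a standardized sample mean, an online procedure therefore needs twice as many samples per hypothesis to guarantee the same exponent.

\section{Proofs}\label{SecProofs}

Both lower bounds rest on Lemma~\ref{LemReduction}, and both upper bounds on Lemma~\ref{LemPath}.

\subsection{Proof of Theorem~\ref{ThmLower}}\label{SecProofLower}

We compare the misses under $m$ signals with the false discoveries under $j-1$ signals.

\begin{lem}\label{LemReduction}
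Consider a procedure with delay $d\le n-m$ that is valid at level $q$. Let $N=n-m-d+1$ and $j\in[m]$. There are i.i.d.\ variables $Y_1,\dots,Y_N\sim P_0$ and binary variables $B_1,\dots,B_N$ on a common probability space such that, with
\[
V:=\sum_{i=1}^NB_i\qquad\text{and}\qquad T:=\sum_{i=1}^N\ell(Y_i)(1-B_i),
\]
we have
\[
\E\Big[\frac V{V+j}\Big]\le q\qquad\text{and}\qquad\max_{|S|=m}\FNR(S)\ge\frac j{mN}\,\E[T].
\]
For $j=m$ and $N=n-m+1$, this holds for every valid procedure, whatever its delay.
\end{lem}

\begin{proof}
Let $W=[N+j-1]$, and let $C$ consist of the last $m-j$ indices of $[n]$. Decisions in $W$ use only observations with index at most $N+j-1+d=n-m+j$, and none of these indices is in $C$. Hence, for $A\subseteq W$, the decisions in $W$ have the same law under $\P_{A\cup C}$ as under $\P_A$. If $j=m$, then $C$ is empty and this needs no assumption on the delay. Averaging over the sets $A\subseteq W$ of size $j$ gives
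\[
m\max_{|S|=m}\FNR(S)\ \ge\ \binom{|W|}j^{-1}\sum_{|A|=j}\ \sum_{i\in A}\P_A(R_i=0).
\]
A change of measure in coordinate $i$ shows that $\P_A(R_i=0)\ge\E_{A\setminus\{i\}}[\ell(X_i)(1-R_i)]$. The right-hand side above is therefore at least
\[
\binom{|W|}j^{-1}\sum_{A'\subseteq W,\ |A'|=j-1}\E_{A'}\Big[\sum_{i\in W\setminus A'}\ell(X_i)(1-R_i)\Big].
\]
Choose the set $A'$ with the largest summand, and let $(Y_i,B_i)_{i\le N}$ list the pairs $(X_i,R_i)_{i\in W\setminus A'}$ under $\P_{A'}$. The second claim follows because $\binom{|W|}{j-1}/\binom{|W|}j=j/N$. Under $\P_{A'}$ there are at least $V$ false discoveries and fewer than $j$ true ones, so $\E[V/(V+j)]\le\FDR(A')\le q$.
\end{proof}

Now fix $j\in[m]$ and put $\alpha=8qj/N$. It suffices to show that $\E[T]\ge Ng(\alpha)/4$, and we may assume that $\theta:=g(\alpha)/\alpha$ is positive. The test that rejects when $\ell>\theta$, and on a $P_0$-null set carrying the singular part of $P_1$, has size $x=P_0(\ell>\theta)$. Consequently
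\[
\E[\ell(Y_1)\wedge\theta]\ \ge\ \theta x+g(x)\ \ge\ g(\alpha),
\]
where the last step uses the first term if $x\ge\alpha$, and the second otherwise. We can thus choose $c\in(0,1]$ so that the variables $z_i:=c\,(\ell(Y_i)\wedge\theta)/\theta\in[0,1]$ have mean $\alpha$. With $Z=\sum_iz_i$, we have
\begin{equation}\label{EqTZ}
T\ \ge\ \theta\sum_iz_i(1-B_i)\ \ge\ \theta\,(Z-Z\wedge V).
\end{equation}

It remains to bound $\E[Z\wedge V]$. The quantity $2jV/(V+j)$ is at least $V$ when $V\le j$, and at least $1$ when $V>j$. Therefore
\[
Z\wedge V\ \le\ \frac{2jV}{V+j}+(Z-1)_+\one\{V>j\}.
\]
Markov's inequality applied to $V/(V+j)$ gives $\P(V>j)\le2q\le1/4$. Since $z_i\in[0,1]$, we also have $(Z-1)_+^2\le Z^2-\sum_iz_i^2=\sum_{i\ne l}z_iz_l$, whose mean is at most $(N\alpha)^2$. By the Cauchy--Schwarz inequality,
\[
\E[Z\wedge V]\le2jq+\tfrac12N\alpha=\tfrac34N\alpha .
\]
Substituting into~\eqref{EqTZ} yields $\E[T]\ge\theta N\alpha/4=Ng(\alpha)/4$. Maximizing over $j$ completes the proof.\qed

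\subsection{Proof of Theorem~\ref{ThmUpper}}\label{SecProofUpper}

Write $u_i:=(1-\alpha_i)/\alpha_i$, so that $qu_i=L_i+\delta_k$ in block $k$. The next lemma is deterministic. Part (a) shows that the levels are small enough for validity, and part (b) shows that few discoveries are made at very small levels.

\begin{lem}\label{LemPath}
For every sequence of $p$-values, an SG procedure satisfies
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{i\le n}\frac{1-R_i}{u_i}\le q(1+R)$;
\item[(b)] $\displaystyle\sum_{i\le n}\one\{L_i\le\Lambda\}\big[qu_iR_i-(1-R_i)\big]\le\rho(\Lambda):=\sum_k\Big(\delta_kn_k+\frac{2(\lambda_k\wedge\Lambda)}{\delta_k}\Big)$ for every $\Lambda\in(0,\infty]$,
\end{enumerate}
where the last sum is over the blocks that meet $[n]$.
\end{lem}

\begin{proof}
Consider the part of block $k$ that lies in $[n]$. Write $\delta=\delta_k$, and let $L_{i+1}$ denote the value given by~\eqref{EqSG} before any reset.

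(a) An acceptance raises $\log L$ by $\log(1+\delta/L_i)\ge\delta/(L_i+\delta)=\delta/(qu_i)$. A discovery lowers it by $\log(1+\delta)\le\delta$. The total change is at most $\log(1+\delta n_k/\lambda_k)\le\delta n_k/\lambda_k$. Within the block, we therefore have
\[
\sum_i\frac{1-R_i}{qu_i}\le\sum_iR_i+\frac{n_k}{\lambda_k}.
\]
Summing over blocks and using~\eqref{EqBlocks} proves the claim.

(b) We track $L\wedge\Lambda$. If $L_i>\Lambda$, this quantity does not increase at step $i$. If $L_i\le\Lambda$, its increment is at most
\[
L_{i+1}-L_i=\delta(1-R_i)-\frac{\delta L_iR_i}{1+\delta}=-\frac\delta{1+\delta}\big[qu_iR_i-(1-R_i)-\delta\big].
\]
The increments sum to at least $-(\lambda_k\wedge\Lambda)$. Hence the block contributes at most $\delta n_k+(1+\delta)(\lambda_k\wedge\Lambda)/\delta$ to the left-hand side of (b).
\end{proof}

\paragraph{Control of the FDR:}
Fix $S$ and a null index $i$. Let $R^{(i)}$ be the number of discoveries in a second run, in which $p_i$ is replaced by $0$. If $R_i=1$, the two runs coincide.

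Suppose that $R_i=0$. After step $i$, the state $L$ of the second run is no larger than that of the first, and this order persists. Indeed, a smaller state gives a larger level. If the first run rejects, then so does the second, and both states are divided by the same factor. If the first run accepts, its state rises by $\delta_k$, while that of the second rises by at most $\delta_k$. A reset makes the states equal. The second run therefore makes every discovery of the first, and $R^{(i)}\ge R+1$.

The pair $(\alpha_i,R^{(i)})$ is independent of the uniform variable $p_i$, and $\alpha_i=(1-\alpha_i)/u_i$. It follows that
\[
\E_S\Big[\frac{R_i}{R\vee1}\Big]=\E_S\Big[\frac{\alpha_i}{R^{(i)}}\Big]=\E_S\Big[\frac{1-R_i}{u_iR^{(i)}}\Big]\le\E_S\Big[\frac{1-R_i}{u_i(1+R)}\Big].
\]
Summing over the nulls and applying Lemma~\ref{LemPath}(a) gives $\FDR(S)\le q$.

\paragraph{Control of the FNR:}
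Put $\eta=q/(3n)$ and $\Gamma=\Gamma_m(\eta)$. We may assume that $\Gamma<1/2$. In the fixed-horizon version, $L_i\le2n-1$, so $\alpha_i\ge\eta$ for all $i$. Lemma~\ref{LemPath}(b) with $\Lambda=\infty$ gives $q\sum_iu_iR_i\le4n-R$, which implies the harmonic mean bound
\begin{equation}\label{EqHarmonic}
\sum_{i\le n}\frac{R_i}{\alpha_i}\le\frac{4n}q=\frac4{3\eta}.
\end{equation}
We claim that
\begin{equation}\label{EqPointwise}
g(\alpha)\le\Gamma+8m\eta\,\Gamma\,\frac{G(\alpha)}\alpha\qquad\text{for all }\alpha\ge\eta .
\end{equation}
If $\alpha\ge m\eta$, then $g(\alpha)\le g(m\eta)\le\Gamma$. Otherwise $j=\lfloor\alpha/\eta\rfloor$ lies in $[m]$ and is at least $\alpha/(2\eta)$, so
\[
g(\alpha)\le g(j\eta)\le m\Gamma/j\le2m\eta\Gamma/\alpha .
\]
This proves~\eqref{EqPointwise} when $G(\alpha)\ge1/2$. If $G(\alpha)<1/2$, then, since $G(m\eta)\ge1-\Gamma>1/2$, there is $\alpha'\in(\alpha,m\eta)$ with $G(\alpha')=1/2$. Applying the last display at $\alpha'$, we find that
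\[
g(\alpha)\le1=2g(\alpha')\le8m\eta\Gamma\,\frac{G(\alpha')}{\alpha'}\le8m\eta\Gamma\,\frac{G(\alpha)}\alpha ,
\]
which completes the proof of~\eqref{EqPointwise}.

Given the past, a signal at index $i$ is discovered with probability $G(\alpha_i)$. By~\eqref{EqHarmonic} and~\eqref{EqPointwise},
\[
\FNR(S)=\frac1m\E_S\Big[\sum_{i\in S}g(\alpha_i)\Big]\le\Gamma+8\eta\Gamma\,\E_S\Big[\sum_{i\in S}\frac{R_i}{\alpha_i}\Big]\le\frac{35}3\,\Gamma ,
\]
which proves part (b).\qed

\subsection{Proof of Corollary~\ref{CorRates}}\label{SecProofCor}

Let $\Delta(x):=(r^{1/\gamma}-x^{1/\gamma})_+^\gamma$. If $\alpha=n^{-x}\le1/2$, then~\eqref{EqTail} gives $\Psi^{-1}(\alpha)=(\gamma\log n)^{1/\gamma}(x^{1/\gamma}+o(1))$. By~\eqref{EqROC}, it follows that
\begin{equation}\label{EqExponent}
g(n^{-x})=n^{-\Delta(x)+o(1)},
\end{equation}
uniformly over bounded $x$ with $n^{-x}\le1/2$. Together with~\eqref{EqBH}, this proves the claim about BH.

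Define $x_j$ by $qj/n=n^{-x_j}$, so that $j/m=n^{\beta_n+\kappa_n-x_j}$. As $j$ runs through $[m]$, the points $x_j$ run from $1+\kappa_n$ down to $\beta_n+\kappa_n$ in steps of size $o(1)$. Put
\[
\mathcal E:=\min_{\beta+\kappa\le x\le1+\kappa}\{x+\Delta(x)\}-\beta-\kappa .
\]
On $(0,r)$, the derivative of $x+\Delta(x)$ is $1-((r/x)^{1/\gamma}-1)^{\gamma-1}$, and beyond $r$ it is $1$. For $\gamma>1$, the function is thus strictly decreasing up to $r/2^\gamma$, where it equals $2^{1-\gamma}r$, and strictly increasing afterwards. For $\gamma=1$, it is constant on $[0,r]$. In both cases the minimum is attained at the point $x_0>0$ of $[\beta+\kappa,1+\kappa]$ closest to $r/2^\gamma$. This gives the stated formula for $\mathcal E$ and the criterion for strict inequality.

Theorem~\ref{ThmUpper} and~\eqref{EqExponent} show that $\FNR^*_d\le\FNR^*_0\le n^{-\mathcal E+o(1)}$. For the converse, apply Theorem~\ref{ThmLower} and keep one term $j$ with $x_j\to x_0$. Since $n/4\le n-m-d+1\le n$, the level in this term is $n^{-x_0+o(1)}\to0$, and~\eqref{EqExponent} gives $\FNR^*_d\ge n^{-\mathcal E+o(1)}$.\qed

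\subsection{Proof of Theorem~\ref{ThmSharp}}\label{SecProofSharp}

Write $t_*=\Psi^{-1}(\astar)$, $\gstar=g(\astar)$, and
\[
\mstar:=\frac{m\astar}a=\frac{(1-q)(n-m)\astar}q\le m .
\]
We must show that the minimax expected number of misses is $(1+o(1))\mstar\gstar$. Since $a=n^{-\beta-\kappa+o(1)}$ and $\Psi(\mu/2)=n^{-r/2^\gamma+o(1)}$, we have
\begin{equation}\label{EqOrders}
\astar=n^{-r\xi^\gamma+o(1)},\qquad t_*/\mu\to\xi,\qquad\gstar=n^{-r(1-\xi)^\gamma+o(1)} .
\end{equation}
By~\eqref{EqSharpCond}, $r\xi^\gamma<1$. Hence $n\astar\to\infty$, $\mstar\asymp n\astar/q\to\infty$, and $\gstar\to0$.

Let $h=f/\Psi$ be the hazard rate, which is positive and non-decreasing, and set $s_n:=h(\mu-t_*)/h(t_*)$. Since $t_*\ge\mu/2$, we have $s_n\in(0,1]$. Moreover,
\begin{equation}\label{EqSlack}
(1-s_n)\,m=(1-s_n)\,\mstar ,
\end{equation}
because either $\astar=a$ and $\mstar=m$, or $t_*=\mu/2$ and $s_n=1$. The following lemma is proved in Appendix~\ref{AppAnalytic}.

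\begin{lem}\label{LemAnalytic}
Assume the conditions of Theorem~\ref{ThmSharp}.
\begin{enumerate}
\item[(a)] For fixed $y>0$, put $\theta_y:=\ell(\Psi^{-1}(y\astar))$. Then $g(y\astar)/\gstar\to y^{-s}$ and $\theta_y=O(\gstar/\astar)$.
\item[(b)] There are $c>0$ and $\epsilon_n\to0$ such that, for all large $n$ and all $\alpha\in(0,1)$,
\[
\frac{g(\alpha)}{\gstar}\ \le\ 1-s_n+\astar\,\frac{1-\alpha}\alpha\,G(\alpha)\,\Big[(1+\epsilon_n)\,s_n\one\{\alpha\ge n^{c-1}\}+n^{-c}\Big].
\]
\end{enumerate}
\end{lem}

\subsubsection{Lower bound}

Apply Lemma~\ref{LemReduction} with $d=0$, $N=n-m+1$ and $j=\lfloor\mstar\rfloor$. If $a\le\Psi(\mu/2)$, then $j=m$, and the lemma covers offline procedures as well. Since $j\sim\mstar$, it suffices to prove that
\begin{equation}\label{EqGoal}
\E[T]\ge(1-o(1))\,N\gstar ,
\end{equation}
uniformly over procedures. Put $U:=V/(N\astar)$. Since $j\le(1-q)N\astar/q$, the constraint $\E[V/(V+j)]\le q$ implies that
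\begin{equation}\label{EqConstraint}
\E\Big[\frac U{1-q+qU}\Big]\le1 .
\end{equation}

\paragraph{Bounding $T$ by a function of $U$:}
Fix $y>0$. On the event $\{U\le y\}$, we have
\[
T\ \ge\ T_y:=\sum_{i=1}^N\big(\ell(Y_i)\wedge\theta_y\big)-\theta_y\,Ny\astar .
\]
The law of $T_y$ does not depend on the procedure. Since $\ell$ is non-decreasing, $\E[\ell(Y_1)\wedge\theta_y]=g(y\astar)+\theta_y\,y\astar$. Thus $\E[T_y]=Ng(y\astar)$, and Lemma~\ref{LemAnalytic}(a) gives
\[
\mathrm{Var}(T_y)\le N\theta_y\,\E[\ell(Y_1)\wedge\theta_y]=O(N\gstar^2/\astar)=o(N^2\gstar^2).
\]
Hence $T_y/(N\gstar)\to y^{-s}$ in probability.

Fix $\epsilon\in(0,1)$, and let $K>1$ be an integer power of $1+\epsilon$. With probability tending to one, $T_y\ge(1-\epsilon)y^{-s}N\gstar$ for all the integer powers $y$ of $1+\epsilon$ in $[1/K,K]$. When $U\le K$, take the smallest such $y$ with $y\ge U$. This shows that, with probability tending to one,
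\[
\frac T{N\gstar}\ge\frac{1-\epsilon}{1+\epsilon}\,\psi(U),\qquad\text{where}\quad\psi(x):=(x\vee K^{-1})^{-s}\,\one\{x\le K\}.
\]
Since $T\ge0$ and $\psi$ is bounded, we obtain
\begin{equation}\label{EqTpsi}
\frac{\E[T]}{N\gstar}\ge\frac{1-\epsilon}{1+\epsilon}\,\E[\psi(U)]-o(1).
\end{equation}

\paragraph{Using the FDR constraint:}
For $x\ge0$, define
\[
\phi(x):=1+\frac s{1-q}\Big(1-\frac x{1-q+qx}\Big)=1+\frac{s(1-x)}{1-q(1-x)} .
\]
By~\eqref{EqConstraint}, $\E[\phi(U)]\ge1$. For $x>0$, the last expression is non-decreasing in $q$. Since $q\le s$ for large $n$, and $x^s\le1-s+sx$, it follows that
\[
\phi(x)\le\frac1{1-s+sx}\le x^{-s}.
\]
Also $\phi\le1+s/(1-q)$, which is at most $K^s$ for all large $n$ once $K$ is large enough. Considering the ranges $x<1/K$, $1/K\le x\le K$ and $x>K$ in turn, we see that $\psi\ge\phi-K^{-s}$ on $[0,\infty)$. Therefore $\E[\psi(U)]\ge1-K^{-s}$. Substitute this into~\eqref{EqTpsi}, and let $n\to\infty$, then $K\to\infty$, then $\epsilon\to0$. This proves~\eqref{EqGoal}.

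\subsubsection{Achievability by the horizon-free SG procedure}

Fix $S$ of size $m$, and let $M:=\E_S[\sum_{i\in S}g(\alpha_i)]\le n$ be the expected number of misses. All the estimates below are uniform in $S$. Given the past, the quantity $qu_iR_i-(1-R_i)$ has mean $-(1-q)(1-\alpha_i)$ at a null, and mean $qu_iG(\alpha_i)-g(\alpha_i)$ at a signal. Taking expectations in Lemma~\ref{LemPath}(b) gives
\begin{equation}\label{EqExpected}
q\,\E_S\Big[\sum_{i\in S}\one\{L_i\le\Lambda\}\,u_iG(\alpha_i)\Big]\le(1-q)(n-m)+M+\rho(\Lambda).
\end{equation}
Only blocks with $k\le1+\log_2n$ meet $[n]$, and over these blocks $\sum_k2^{k-1}/k=O(n/\log n)$. With $c$ as in Lemma~\ref{LemAnalytic}(b), we therefore have
\[
\rho(n^{1-c})=o(n)\qquad\text{and}\qquad\rho(\infty)=O(n\log^3n).
\]

Now apply Lemma~\ref{LemAnalytic}(b) at $\alpha=\alpha_i$, sum over $i\in S$, and take expectations. Note that $\alpha_i\ge n^{c-1}$ implies $L_i\le n^{1-c}$. We can thus bound the two terms in the square bracket using~\eqref{EqExpected}, with $\Lambda=n^{1-c}$ and $\Lambda=\infty$ respectively. The result is
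\[
\frac M{\gstar}\le(1-s_n)m+(1+\epsilon_n)\,s_n\frac{\astar}q\big[(1-q)(n-m)+M+o(n)\big]+\frac{\astar}q\,O(n^{1-c}\log^3n).
\]
By~\eqref{EqSlack}, the relation $\mstar\asymp n\astar/q$, and the bound $\astar/q\le a/q\le1/(1-q)$, the right-hand side is at most $(1+o(1))\mstar+O(M)$. Since $\gstar\to0$, we conclude that $M\le(1+o(1))\mstar\gstar$. The procedure is valid by Theorem~\ref{ThmUpper}(a), so the proof is complete.\qed

\section{Discussion}\label{SecDisc}

In worst-case order, the online FDR--FNR tradeoff is governed by the envelope~\eqref{EqEnvelope}. In the log-concave generalized Gaussian model with $\gamma>1$ and $\beta<1$, the exponent of~\cite{RRJW} extends to online procedures exactly up to $r=2^\gamma(\beta+\kappa)$. Beyond that point it cannot be recovered by randomization, by knowledge of the parameters, or by a delay of $n/4$ steps. The loss affects strong signals, for which the FNR tends to zero in either case, and so it does not show up in consistency results.

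Two features of the problem drive the lower bound. The first is that validity is required for every configuration. A fixed threshold tuned to $m$ is online and has the offline exponent, but it loses FDR control when there are fewer signals. The second is that acceptances are final. The online BH procedure of Fischer, Xu and Ramdas~\cite{FXR} may turn old acceptances into discoveries, and with equal weights it ends with the same discoveries as BH.

\subsection*{Future work}

We have not determined the exact constant when~\eqref{EqSharpCond} fails. For fixed levels above $s$, we expect the randomization effect found in~\cite{NW} to matter. For $r>2^\gamma(1+\kappa)$, the exponent is set by the first few signals, and the constant is likely to come from a discrete optimization problem. Proposition~\ref{PropLORD} does not cover spending sequences that depend on $n$, or adaptive rules such as SAFFRON. Finally, our analysis assumes independent observations and a known null distribution, and we do not know how the constant changes without these assumptions.

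\appendix

\section{Proof of Lemma~\ref{LemAnalytic}}\label{AppAnalytic}

The density $f$ is symmetric and log-concave with unbounded support, so it is positive and continuous. The function $H=-\log\Psi$ is convex with derivative $h$. For $t>0$ and $\epsilon\in(0,1)$, convexity gives
\[
\frac{H(t)-H(t-\epsilon t)}{\epsilon t}\le h(t)\le\frac{H(t+\epsilon t)-H(t)}{\epsilon t}.
\]
Using~\eqref{EqTail} and then letting $\epsilon\to0$, we find that $h(t)\sim t^{\gamma-1}$ as $t\to\infty$. By~\eqref{EqROC} and symmetry, at $\alpha=\Psi(t)$ we have
\begin{equation}\label{EqSlope}
-\frac{d\log g(\alpha)}{d\log\alpha}=\frac{h(\mu-t)}{h(t)}=\frac{\ell(t)\,\alpha}{g(\alpha)} .
\end{equation}

\paragraph{Proof of part (a):}
For $\alpha=\Psi(t)$ between $\astar$ and $y\astar$, we have $H(t)=H(t_*)+O(1)$, so $t/\mu\to\xi$ uniformly. The ratio in~\eqref{EqSlope} therefore tends to $s$, uniformly in this range. Integrating gives $g(y\astar)/\gstar\to y^{-s}$. Evaluating~\eqref{EqSlope} at $\alpha=y\astar$ gives $\theta_y\sim s\,g(y\astar)/(y\astar)=O(\gstar/\astar)$.

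\paragraph{Proof of part (b):}
Choose $\xi_0\in(\xi,1)$ with $r\xi_0^\gamma<1$, and put $t_0=\xi_0\mu$. Since $\gamma>1$, the function $x^\gamma+(1-x)^\gamma$ is strictly increasing on $[1/2,1]$. By~\eqref{EqTail} and~\eqref{EqOrders}, there is thus $c>0$ such that, for all large $n$,
\begin{equation}\label{EqChoice}
\Psi(t_0)\ge n^{c-1}\qquad\text{and}\qquad8\,\Psi(t_0)\Psi(\mu-t_0)\le n^{-c}\astar\gstar .
\end{equation}
Write $\alpha=\Psi(t)$, so that $1-\alpha=\Psi(-t)$ and $G(\alpha)=\Psi(t-\mu)$.

\paragraph{Case 1:}
Suppose that $\mu-t_0\le t\le t_0$, so that $\alpha\ge n^{c-1}$. The ratio in~\eqref{EqSlope} is non-decreasing in $\alpha$, so $\log g$ is a concave function of $\log\alpha$. Its slope at $\astar$ is $-s_n$, and $s_n\in(0,1]$. Hence
\[
\frac{g(\alpha)}{\gstar}\le\Big(\frac{\astar}\alpha\Big)^{s_n}\le1-s_n+s_n\frac{\astar}\alpha .
\]
Moreover, $(1-\alpha)G(\alpha)\ge(1-\Psi(\mu-t_0))^2=:1/(1+\epsilon_n)$, and $\epsilon_n\to0$. The claim follows in this case.

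\paragraph{Case 2:}
Suppose that $t\notin[\mu-t_0,t_0]$. By~\eqref{EqChoice}, it suffices to show that
\[
\omega(t):=\frac{\alpha\,g(\alpha)}{(1-\alpha)G(\alpha)}=\frac{\Psi(t)\Psi(\mu-t)}{\Psi(-t)\Psi(t-\mu)}\le8\,\Psi(t_0)\Psi(\mu-t_0).
\]
Since $\omega(t)=\omega(\mu-t)$, we may assume that $t>t_0$. The product $\Psi(t)\Psi(\mu-t)$ is log-concave and symmetric about $\mu/2$, so it is non-increasing for $t\ge\mu/2$. If $t\le\mu$, both factors in the denominator are at least $1/2$, and the bound follows. If $t>\mu$, we use $g\le1$, $1-\alpha\ge1/2$, and the monotonicity of $G(\alpha)/\alpha$ to obtain
\[
\omega(t)\le\frac{2\Psi(\mu)}{G(\Psi(\mu))}=8\,\Psi(\mu)\Psi(0)\le8\,\Psi(t_0)\Psi(\mu-t_0).
\]
This completes the proof.\qed

\section{Proof of Proposition~\ref{PropLORD}}\label{AppLORD}

We keep the notation of Section~\ref{SecProofSharp}. Since $r>2^\gamma(\beta+\kappa)$, we have $\mstar=o(m)$. Fix $C>1$ and put $J=\lfloor C\mstar\rfloor$, so that $J\to\infty$, $J=o(m)$ and $qJ/n\le C\astar$. We exhibit a set $S$ of size $m$ whose first $J$ elements all satisfy $\E_S[\alpha_i]\le\astar$ for large $n$. Since $g$ is convex and non-increasing, Jensen's inequality then shows that the expected number of misses is at least $J\gstar\sim C\mstar\gstar$. As $C$ is arbitrary, the proposition follows from Theorem~\ref{ThmSharp}.

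\paragraph{Rules of type (i):}
Let $S$ consist of the last $m$ indices, and let $R'$ count the discoveries up to time $n-m+J$. At most $J$ of them are true, and the levels up to that time sum to at most $q(1+R')$. Thus $\E_S[R']\le J+q(1+\E_S[R'])$, which gives $1+\E_S[R']\le(1+J)/(1-q)$. A summable non-increasing sequence satisfies $w_i=o(1/i)$. At each of the first $J$ signals, we therefore have
\[
\E_S[\alpha_i]\le qw_{n-m}\frac{1+J}{1-q}=o(qJ/n)=o(\astar).
\]

\paragraph{Rules of type (ii):}
Let $b=\lfloor(n-m)/J\rfloor$, which tends to infinity. Place signals at $b,2b,\dots,Jb$, and place the other $m-J$ signals at the end. Let $\sigma$ be the indicator of $\{0,b,2b,\dots\}$, and put $\bar\alpha_i=\E_S[\alpha_i]$, with $\bar\alpha_0=w_0=0$. For $1\le l\le Jb$ we have $\E_S[R_l]\le\sigma_l+\bar\alpha_l$. Hence $\bar\alpha\le q\,w*(\sigma+\bar\alpha)$ on $\{0,\dots,Jb\}$, where $*$ denotes convolution. Iterating yields
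\[
\bar\alpha\le\sum_{k\ge1}q^k\,w^{*k}*\sigma\qquad\text{on }\{0,\dots,Jb\}.
\]
If $k$ positive integers sum to $i$, one of them is at least $i/k$, so $(w^{*k})_i\le k\,w_{\lceil i/k\rceil}$. Choose a constant $\bar q<1$ with $q\le\bar q$ for large $n$, and put
\[
v_i:=\sum_{k\ge1}\bar q^{\,k-1}k\,w_{\lceil i/k\rceil}.
\]
This sequence is non-increasing, does not depend on $n$, and has sum at most $\sum_kk^2\bar q^{\,k-1}<\infty$. Each $v_{lb}$ is at most the average of $v$ over the integers in $(lb-b/2,lb]$. At each of the first $J$ signals, we therefore have
\[
\bar\alpha_i\le q\sum_{l\ge1}v_{lb}\le\frac{2q}b\sum_{l>b/2}v_l=o(q/b)=o(\astar),
\]
which completes the proof.\qed

\begin{thebibliography}{99}

\bibitem{ACR} K.~Abraham, I.~Castillo and \'E.~Roquain. Sharp multiple testing boundary for sparse sequences. \emph{Annals of Statistics}, 52, 2024. arXiv:2109.13601.

\bibitem{AC} E.~Arias-Castro and S.~Chen. Distribution-free multiple testing. \emph{Electronic Journal of Statistics}, 11, 2017. arXiv:1604.07520.

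\bibitem{BH} Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society, Series B}, 57:289--300, 1995.

\bibitem{CAC} S.~Chen and E.~Arias-Castro. Sequential multiple testing. arXiv:1705.10190, 2017.

\bibitem{CJ} D.-M.~Chiu and R.~Jain. Analysis of the increase and decrease algorithms for congestion avoidance in computer networks. \emph{Computer Networks and ISDN Systems}, 17:1--14, 1989.

\bibitem{FXR} L.~Fischer, Z.~Xu and A.~Ramdas. An online generalization of the (e-)Benjamini-Hochberg procedure. arXiv:2407.20683, 2024.

\bibitem{FS} D.~P.~Foster and R.~A.~Stine. $\alpha$-investing: a procedure for sequential control of expected false discoveries. \emph{Journal of the Royal Statistical Society, Series B}, 70:429--444, 2008.

\bibitem{Gallager} R.~G.~Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Transactions on Information Theory}, 11:3--18, 1965.

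\bibitem{GGLS} A.~Grandhi, W.~Guo, J.~M.~Loh and S.~Sarkar. False discovery rate control in ordered sequential testing: rejection-count and fallback procedures. arXiv:2611.20490, 2026.

\bibitem{Hao} Q.~Hao, K.~Zhou, F.~Kong and H.~Wei. A regret perspective on online multiple testing. arXiv:2605.13916, 2026.

\bibitem{JM15} A.~Javanmard and A.~Montanari. On online control of false discovery rate. arXiv:1502.06197, 2015.

\bibitem{JM18} A.~Javanmard and A.~Montanari. Online rules for control of false discovery rate and false discovery exceedance. \emph{Annals of Statistics}, 46:526--554, 2018.

\bibitem{MTY} S.~Mannor, J.~N.~Tsitsiklis and J.~Y.~Yu. Online learning with sample path constraints. \emph{Journal of Machine Learning Research}, 10:569--590, 2009.

\bibitem{NW} Y.~Nie and Y.~Wu. Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809, 2023.

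\bibitem{RJW} M.~Rabinovich, M.~I.~Jordan and M.~J.~Wainwright. Lower bounds in multiple testing: a framework based on derandomized proxies. arXiv:2005.03725, 2020.

\bibitem{RRJW} M.~Rabinovich, A.~Ramdas, M.~I.~Jordan and M.~J.~Wainwright. Optimal rates and tradeoffs in multiple testing. arXiv:1705.05391, 2017.

\bibitem{RYWJ} A.~Ramdas, F.~Yang, M.~J.~Wainwright and M.~I.~Jordan. Online control of the false discovery rate with decaying memory. In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{SAFFRON} A.~Ramdas, T.~Zrnic, M.~J.~Wainwright and M.~I.~Jordan. SAFFRON: an adaptive algorithm for online control of the false discovery rate. In \emph{International Conference on Machine Learning}, 2018.

\bibitem{Batch} T.~Zrnic, D.~Jiang, A.~Ramdas and M.~I.~Jordan. The power of batching in multiple hypothesis testing. In \emph{International Conference on Artificial Intelligence and Statistics}, 2020.

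\end{thebibliography}

\end{document}
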